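\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Pivot}{\textsc{Pivot}}
\newcommand{\BP}{\textsc{BalancedPivot}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{fact}[lemma]{Fact}

\title{A Short Analysis of Random-Order Correlation $k$-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

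\begin{document}
\maketitle

\begin{abstract}
In \textbf{correlation $k$-clustering}, the vertices of a graph must be divided into at most $k$ clusters, at a cost of one for each edge that is cut and each non-edge that is not. Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson recently proved that their algorithm \BP\ is $\bigo(\log^4 n)$-competitive when the $n$ vertices arrive \textbf{online} in random order.

We give a short proof of their theorem, which also lowers the ratio to $\bigo(\log^3 n)$. The main step is a deterministic counting inequality that compares the loads seen by the algorithm with an arbitrary $k$-clustering. The rest of the proof needs one tail bound, which we prove, and the classical $3$-approximation guarantee of \Pivot.
\end{abstract}

\section{Introduction}\label{sec:intro}

Correlation clustering, due to Bansal, Blum, and Chawla~\cite{BBC04}, groups items using only yes-or-no judgments of similarity. The items are the vertices of a graph, the similar pairs are its edges, and one seeks a partition that contradicts as few judgments as possible. In \textbf{\emph{correlation $k$-clustering}}, the partition may have at most $k$ parts.

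\paragraph{Online Correlation Clustering.}
An online algorithm sees the vertices one at a time and must fix the cluster of each before seeing the next. If an adversary picks the order, the competitive ratio is $\Omega(n)$~\cite{MSS10}. If the order is uniformly random and the number of clusters is unlimited, the \Pivot\ algorithm of Ailon, Charikar, and Newman~\cite{ACN08} is $3$-competitive.

Derakhshan, Ghasemi, Rajaraman, Wasim, and Wilson~\cite{DGRWW26} adapted \Pivot\ to a budget of $k$ clusters. Their algorithm, \BP, sends each new pivot to whichever cluster is currently smallest, and their main theorem says that it is $\bigo(\log^4 n)$-competitive in random order. The proof is long. It first characterizes the optimum on disjoint cliques. It then studies the vertices left uncovered by the first $k$ pivots, using six probabilistic lemmas, two auxiliary clique instances, and a nested case analysis. This raises the following question.

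\begin{tcolorbox}
\begin{center}
\emph{Is there a direct reason why sending pivots to the smallest cluster is competitive?}
\end{center}
\end{tcolorbox}

We show that there is. At every moment, the loads that the pivots have found on arrival sum to at most the cost of \Pivot\ so far plus the cost of the optimal solution so far.

\subsection{Our Results}

From this inequality we derive the main theorem of~\cite[Theorem~4]{DGRWW26}, for the same algorithm in the same model, with one logarithmic factor to spare. Below, $\opt$ is the least cost of a partition into at most $k$ clusters.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every graph on $n\ge2$ vertices, every $k\ge1$, and every tie-breaking rule, the expected cost of \BP\ under a uniformly random arrival order is $\bigo(\log^3 n)\cdot\opt$. The implied constant is absolute.
\end{restatable}

A ratio of $\bigo(\log^3 n)$ was previously known for disjoint cliques, through a different algorithm~\cite[Theorem~5]{DGRWW26}. The worst-case ratio of \BP\ is $\Omega(\log^2 n)$~\cite[Theorem~3]{DGRWW26}, so a gap of one logarithmic factor remains. Our proof uses no result of~\cite{DGRWW26}. Its only external input is the guarantee for \Pivot\ (Fact~\ref{fact:pivot}), on which the original proof also relies.

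\subsection{Related Work}

\paragraph{Correlation Clustering.}
The pivots chosen by \Pivot\ form a random greedy maximal independent set. Blelloch, Fineman, and Shun~\cite[Lemma~3.1]{BFS12} showed that after $t$ arrivals, the vertices left uncovered by this set induce a graph of maximum degree $\bigo(\frac nt\log n)$ with high probability. Ahn, Cormode, Guha, McGregor, and Wirth~\cite{ACGMW15} used the same property for streaming correlation clustering. Our proof of Lemma~\ref{lem:size} combines that argument with the standard exponential-moment method.

\paragraph{Correlation $k$-clustering.}
Giotis and Guruswami~\cite{GG06} gave an offline approximation scheme for each fixed $k$. The closest work to ours is~\cite{DGRWW26}, which contains the only earlier analysis of \BP\ that we know. We keep several of its ideas: separating the cost of \Pivot\ from the cost of merging its clusters, charging each merger to the later pivot, predicting the final size of a pivot cluster from its current size, and grouping times dyadically. In particular, Lemma~\ref{lem:size} is a weaker form of their Lemma~7.5, with a shorter proof. Convexity, the comparison of \Pivot\ with an optimal $k$-clustering, and the probability that a fixed pair arrives early also appear there (Lemmas~3.4 and~7.4, and the proof of Theorem~4). The new ingredient here is Lemma~\ref{lem:count} and its use on every prefix of the input.

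\paragraph{Online setting.}
Other ways around the adversarial lower bound include allowing recourse~\cite{CLMP22} and assuming metric weights~\cite{DMN26}. Applying an offline guarantee to a random prefix, as we do in Lemma~\ref{lem:prefix}, is a familiar device in random-order analysis; see Kesselheim, Radke, T\"onnis, and V\"ocking~\cite{KRTV13} and the survey of Gupta and Singla~\cite{GS20}.

\section{Technical Overview}\label{sec:overview}

We fix the problem and the model, and then outline the argument.

\paragraph{Correlation $k$-clustering.}
Let $G=(V,E)$ be a graph with $n\ge2$ vertices. A partition $\cC$ of $V$ \emph{joins} an unordered pair of distinct vertices if they lie in one part, and \emph{separates} it otherwise. The \emph{disagreements} of $\cC$ are the edges it separates and the non-edges it joins, and $\cost(\cC)$ is their number. A \emph{$k$-clustering} is a partition into $k$ parts, some of which may be empty.

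\paragraph{Random vertex arrivals.}
The vertices arrive in a uniformly random order $v_1,\dots,v_n$, and we write $V_t=\{v_1,\dots,v_t\}$. At step $t$ the algorithm learns the edges between $v_t$ and $V_{t-1}$ and assigns $v_t$ permanently to one of its $k$ clusters. We call these $k$ clusters \emph{bins}, to distinguish them from the clusters of \Pivot. The \emph{load} of a bin is the number of vertices currently in it.

\subsection{$\bigo(\log^3 n)$-Competitiveness for General Graphs}

Suppose that $v_t$ is a pivot and enters a bin of load $h_t$; for other steps put $h_t=0$. This choice immediately joins $h_t$ pairs that \Pivot\ separates, and it commits the algorithm to joining more as the pivot clusters grow. We bound these two effects in turn.

\medskip
\noindent\textbf{Challenge 1: Charging the immediate cost.}
The bins can be far from balanced, since non-pivots ignore the loads. However, if we cut every bin off just above the minimum load, then what remains is balanced and still contains all the pivots. No $k$-clustering joins fewer pairs than a balanced one. So the optimum also joins at least $h_1+\dots+h_t$ pairs of $V_t$ that \Pivot\ separates. Each such pair is a disagreement for one of the two, and on a random prefix their expected number is at most $4(t/n)^2\,\opt$.

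\medskip
\noindent\textbf{Challenge 2: Passing to the final cost.}
With high probability, every pivot cluster present at time $t$ later grows by a factor of only $\bigo(\frac nt\log n)$. The $h_t$ pairs joined at step $t$ therefore become $\bigo((n/t)^2\log^2 n)\cdot h_t$ pairs in the end. The factors $(t/n)^2$ and $(n/t)^2$ cancel, and each of the $\bigo(\log n)$ dyadic time intervals contributes $\bigo(\log^2 n)\cdot\opt$.

\subsection{Preliminaries: The Guarantee for \Pivot}

Given an arrival order, a vertex is a \emph{pivot} if none of its earlier neighbors is a pivot. The \emph{pivot cluster} $X_w$ of a pivot $w$ consists of $w$ and all vertices whose earliest pivot neighbor is $w$. Thus $w$ is the first vertex of $X_w$ to arrive. \Pivot\ outputs the partition into pivot clusters.

\begin{fact}[Ailon, Charikar, and Newman~\cite{ACN08}]\label{fact:pivot}
On any graph whose vertices are ordered uniformly at random, the expected cost of \Pivot\ is at most three times the minimum cost of a partition of the vertices into any number of parts.
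\end{fact}

\section{Polylogarithmic Competitiveness for General Graphs}\label{sec:proof}

\subsection{The \BP\ Algorithm}

Algorithm~\ref{alg:bp} runs \Pivot\ and keeps each pivot cluster whole inside one bin. The pivots and their clusters do not depend on the choice of bins.

\begin{algorithm}[h]
\caption{\BP~\cite{DGRWW26}}\label{alg:bp}
\begin{algorithmic}[1]
\State Start with $k$ empty bins
\For{$t=1,\dots,n$}
  \If{$v_t$ is adjacent to a pivot in $V_{t-1}$}
    \State Put $v_t$ in the bin of the earliest such pivot
  \Else
    \State Declare $v_t$ a pivot and put it in any bin of minimum load
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries: Definitions and notation}

We compare three partitions of $V$: the final bins $\cB$, the pivot clusters $\cP$, and an optimal $k$-clustering $\cQ$, fixed before the order is drawn. Note that $\cP$ refines $\cB$. For a partition $\cC$, let $\cost_t(\cC)$ be the number of its disagreements with both endpoints in $V_t$.

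\begin{definition}[Observed Load]
If $v_t$ is a pivot, let $h_t$ be the load of its bin just before $v_t$ enters. Otherwise let $h_t=0$.
\end{definition}

\subsection{Analysis of \BP}

Section~\ref{sec:lower} bounds the observed loads in terms of $\opt$, Section~\ref{sec:size} bounds the growth of pivot clusters, and Section~\ref{sec:final} combines the two.

\subsubsection{Lower Bound on Optimal Cost}\label{sec:lower}

\begin{lemma}[Observed Loads Force Disagreements]\label{lem:count}
For every arrival order and every $1\le t\le n$,
\[
h_1+\dots+h_t\;\le\;\cost_t(\cP)+\cost_t(\cQ).
\]
\end{lemma}

\begin{proof}
Consider the bins after step $t$, and let $L$ be their minimum load. Form $W\subseteq V_t$ by taking the first $L+1$ vertices of each bin, or the whole bin if its load is $L$. The minimum load never decreases, so every pivot in $V_t$ entered a bin of load at most $L$, and hence lies in $W$.

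For a partition $\cC$, let $J(\cC)$ be the number of pairs in $W$ that $\cC$ joins. The bins divide $W$ into $k$ parts whose sizes differ by at most one. By convexity, such sizes minimize $\sum_{i=1}^k\binom{x_i}{2}$ over all nonnegative integers $x_i$ with sum $|W|$. Since $\cQ$ also divides $W$ into $k$ parts, $J(\cB)\le J(\cQ)$.

For each pivot $v_s$ with $s\le t$, pair $v_s$ with each of the $h_s$ earlier vertices in its bin. These pairs lie in $W$ and are joined by $\cB$. They are separated by $\cP$, because $v_s$ is the first vertex of its pivot cluster. No pair is listed twice, since $v_s$ is its later endpoint. As $\cP$ refines $\cB$, we get
\[
h_1+\dots+h_t\;\le\;J(\cB)-J(\cP)\;\le\;J(\cQ)-J(\cP).
\]
The right side is at most the number of pairs in $V_t$ that $\cQ$ joins and $\cP$ separates. Such a pair is a disagreement of $\cP$ if it is an edge, and of $\cQ$ if it is not.
\end{proof}

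\begin{lemma}[Observed Loads Are Small on Average]\label{lem:prefix}
For every $1\le t\le n$,
\[
\E[h_1+\dots+h_t]\;\le\;4\,(t/n)^2\,\opt .
\]
\end{lemma}

\begin{proof}
Condition on the set $V_t$. Its vertices arrive in uniformly random order, and the restriction of $\cP$ to $V_t$ is the output of \Pivot\ on the induced graph $G[V_t]$ in that order. Fact~\ref{fact:pivot} applied to $G[V_t]$ gives $\E[\cost_t(\cP)\mid V_t]\le3\,\cost_t(\cQ)$. Each of the $\opt$ disagreements of $\cQ$ lies in $V_t$ with probability $\frac{t(t-1)}{n(n-1)}\le(t/n)^2$, so $\E[\cost_t(\cQ)]\le(t/n)^2\,\opt$. Now take expectations in Lemma~\ref{lem:count}.
\end{proof}

\subsubsection{Bound on Final Pivot Cluster Sizes}\label{sec:size}

\begin{lemma}[Pivot Clusters Have Bounded Growth]\label{lem:size}
Let $\lambda=12\ln n$. With probability at least $1-n^{-2}$, for every $1\le t\le n$ and every pivot $w\in V_t$,
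\begin{equation}\label{eq:growth}
|X_w|\;\le\;\frac{\lambda n}{t}\,|X_w\cap V_t| .
\end{equation}
\end{lemma}

\begin{proof}
Fix any vertex $w$ and any time $t$, and let $N[w]$ consist of $w$ and its neighbors. We track the vertices still available to $w$ at step $s$:
\[
R_s=\{u\in N[w]\setminus V_{s-1}:\ u\text{ is adjacent to no pivot of }V_{s-1}\text{ that arrives before }w\}.
\]
This set is determined by $v_1,\dots,v_{s-1}$. Let $I_s$ be the indicator of $v_s\in R_s$. Since $v_s$ is uniform among the remaining $n-s+1$ vertices,
\[
\E\big[2^{-I_s}\mid v_1,\dots,v_{s-1}\big]=1-\frac{|R_s|}{2(n-s+1)}\le e^{-|R_s|/(2n)} .
\]
Hence $Z=\prod_{s=1}^t 2^{-I_s}e^{|R_s|/(2n)}$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ we have $Z\le n^4$ for all $n^2$ choices of $(w,t)$.

Fix an order for which this holds. Suppose that $w\in V_t$ is a pivot, and put $x=|X_w\cap V_t|\ge1$. We make two observations about the steps $s\le t$.
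\begin{enumerate}
\item No vertex of $X_w$ is adjacent to a pivot that arrives before $w$. So $X_w\setminus V_t\subseteq R_s$, and $|R_s|\ge|X_w|-x$.
\item If $v_s\in R_s$, then $v_s\in X_w$; hence $I_1+\dots+I_t\le x$. To see this, let $v_s\in R_s\setminus\{w\}$. If $v_s$ came before $w$, it would have no earlier pivot neighbor and would become a pivot, so its neighbor $w$ would not. Thus $v_s$ comes after $w$, and by the definition of $R_s$ its earliest pivot neighbor is $w$.
\end{enumerate}
Together these give
\[
\frac{t\,(|X_w|-x)}{2n}\;\le\;\ln Z+x\ln2\;\le\;4\ln n+x\ln 2\;\le\;5x\ln n .
\]
Therefore $|X_w|\le x+10x\frac nt\ln n\le12x\frac nt\ln n$, where we used $1\le2\ln n$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

\mainthm*

\begin{proof}
Let $M$ be the number of pairs that $\cB$ joins and $\cP$ separates. The two partitions treat all other pairs alike, so by Fact~\ref{fact:pivot},
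\begin{equation}\label{eq:split}
\E[\cost(\cB)]\;\le\;\E[\cost(\cP)]+\E[M]\;\le\;3\,\opt+\E[M].
\end{equation}
If $\opt=0$, then Lemma~\ref{lem:prefix} shows that every pivot enters an empty bin, so $M=0$ and we are done. Assume from now on that $\opt\ge1$.

\medskip
\noindent\textbf{Charging to the later pivot.}
Each pair counted by $M$ meets two pivot clusters in the same bin. Charge it to the later of their two pivots. A pivot $v_t$ is then charged $|X_{v_t}|\cdot\sum_w|X_w|$, where $w$ ranges over the earlier pivots in its bin. Here $|X_{v_t}\cap V_t|=1$ and $\sum_w|X_w\cap V_t|=h_t$. On the event of Lemma~\ref{lem:size}, applying~\eqref{eq:growth} to both factors bounds the charge by $(\lambda n/t)^2h_t$. That event fails with probability at most $n^{-2}$, and $M\le n^2$ always. Since every $h_t$ is nonnegative,
\begin{equation}\label{eq:merge}
\E[M]\;\le\;1+\lambda^2\sum_{t=1}^n\Big(\frac nt\Big)^2\,\E[h_t].
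\end{equation}

\medskip
\noindent\textbf{Summation over time intervals.}
We have $h_1=0$. For $1\le i\le\lceil\log_2n\rceil$, Lemma~\ref{lem:prefix} at time $\min\{2^i,n\}$ shows that the terms with $2^{i-1}<t\le\min\{2^i,n\}$ contribute at most
\[
\Big(\frac{n}{2^{i-1}}\Big)^2\cdot4\Big(\frac{2^i}{n}\Big)^2\opt\;=\;16\,\opt
\]
to the sum in~\eqref{eq:merge}. Combining this with~\eqref{eq:split} and $1\le\opt$, we conclude that
\[
\E[\cost(\cB)]\;\le\;\big(4+16\lambda^2\lceil\log_2n\rceil\big)\,\opt\;=\;\bigo(\log^3n)\cdot\opt .\qedhere
\]
\end{proof}

\begin{thebibliography}{DGR$^+$26}

\bibitem[ACG$^+$15]{ACGMW15}
K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, and A.~Wirth.
Correlation clustering in data streams.
In \emph{ICML}, pages 2237--2246, 2015.

\bibitem[ACN08]{ACN08}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: Ranking and clustering.
\emph{Journal of the ACM}, 55(5):23:1--23:27, 2008.

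\bibitem[BBC04]{BBC04}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

\bibitem[BFS12]{BFS12}
G.~E. Blelloch, J.~T. Fineman, and J.~Shun.
Greedy sequential maximal independent set and matching are parallel on average.
In \emph{SPAA}, 2012. arXiv:1202.3205.

\bibitem[CLMP22]{CLMP22}
V.~Cohen-Addad, S.~Lattanzi, A.~Maggiori, and N.~Parotsidis.
Online and consistent correlation clustering.
In \emph{ICML}, 2022.

\bibitem[DGR$^+$26]{DGRWW26}
M.~Derakhshan, A.~Ghasemi, R.~Rajaraman, O.~Wasim, and T.~Wilson.
Competitive random-order correlation $k$-clustering.
arXiv:2609.35555, 2026.

\bibitem[DMN26]{DMN26}
S.~Davies, B.~Moseley, and H.~Newman.
Online correlation clustering with metric weights.
arXiv:2608.06566, 2026.

\bibitem[GG06]{GG06}
I.~Giotis and V.~Guruswami.
Correlation clustering with a fixed number of clusters.
\emph{Theory of Computing}, 2:249--266, 2006.

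\bibitem[GS20]{GS20}
A.~Gupta and S.~Singla.
Random-order models.
In \emph{Beyond the Worst-Case Analysis of Algorithms}. Cambridge University Press, 2020. arXiv:2002.12159.

\bibitem[KRTV13]{KRTV13}
T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking.
An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions.
In \emph{ESA}, 2013.

\bibitem[MSS10]{MSS10}
C.~Mathieu, O.~Sankur, and W.~Schudy.
Online correlation clustering.
In \emph{STACS}, 2010.

\end{thebibliography}

\end{document}
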